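# Exact Efficiency of Rematching Estimators for Average Treatment Effects in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rematching assigns each unit left unused by nearest neighbour matching to its closest unit in the other treatment group. The existing efficiency theorem for this procedure is restricted to a scalar covariate and does not quantify the gain. In this article, we prove that rematching strictly reduces the asymptotic variance in every dimension, for every fixed number of matches and every covariate distribution. Only overlap and a finite second moment are required. When the covariate has a density, we identify the exact limiting variance, and we evaluate it explicitly for a scalar covariate. The limit is at most four times the semiparametric efficiency bound, whatever the dimension, the number of matches and the propensity score. For the effect on the treated, simple matching admits no such bound.

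**Keywords:** Average treatment effects, matching, Poisson process, semiparametric efficiency.

## 1. Introduction

Nearest neighbour matching is a standard way to estimate treatment effects from observational data. With a fixed number $M$ of matches, it does not attain the efficiency bound of Hahn (1998). Abadie and Imbens (2006) computed its limiting variance for a scalar covariate, and Chen and Han (2024) did so in every dimension $k$. Lin et al. (2023) recovered efficiency by letting $M\to\infty$, at the price of more distant matches. Hui and Chan (2026) instead keep $M$ small and rematch the unused units. Their Theorem 2 states that this does not increase the asymptotic variance. It assumes $k=1$, a compact convex support, continuous densities, Lipschitz conditional moments and bounded fourth moments, and it gives no asymptotic margin. They leave open the case $k\ge2$, the exact variance, and the distance from the efficiency bound.

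This article answers all three questions. Theorem 1 establishes a strict gain for arbitrary covariate distributions, including discrete, mixed and unbounded ones. Theorem 2 gives the exact variance under any covariate density. Theorem 3 bounds the gain from below and the remaining loss from above, with constants free of the dimension. Theorem 4 evaluates the variance when $k=1$.

We use the cone argument of Stone (1977), the inequality of Efron and Stein (1981), and local Poisson approximation as in Penrose and Yukich (2003). Related geometric methods were applied to Voronoi cells by Devroye et al. (2017), and to simple matching by Chen and Han (2024) and Shi et al. (2024). The additional difficulty here is that rematching weights are ratios of dependent counts. We control them by a deterministic inequality, a mass transport identity, and a convexity argument that reduces Voronoi volumes to one dimension.

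## 2. Background and setup

We observe $(Y_i,D_i,X_i)$, $i=1,\ldots,N$, with $D_i\in\{0,1\}$ and $X_i\in\mathbb R^k$. The group sizes are $N_0$ and $N_1$. Write
$$p=\mathrm{pr}(D=1),\qquad e(x)=\mathrm{pr}(D=1\mid X=x),\qquad \rho(x)=\frac{e(x)}{1-e(x)}.$$
Let $\mu_d(x)$ and $\sigma_d^2(x)$ be the mean and variance of $Y$ given $D=d$ and $X=x$, and put $\tau(x)=\mu_1(x)-\mu_0(x)$. The estimands are $\tau=E\tau(X)$ and $\tau^t=E\{\tau(X)\mid D=1\}$. Under unconfoundedness, they are the average treatment effect and the average effect on the treated. Suppressing the argument $X$, Hahn's bounds are
$$V_*=\mathrm{var}\{\tau(X)\}+E\Big(\frac{\sigma_1^2}{e}+\frac{\sigma_0^2}{1-e}\Big),\qquad V_*^t=\frac1{p^2}E\Big[e\{\tau(X)-\tau^t\}^2+e\sigma_1^2+\frac{e^2\sigma_0^2}{1-e}\Big].$$

Unit $\ell$ ranks the other units $i$ by $\|X_i-X_\ell\|$. Ties are broken by $|U_i-U_\ell|$, where the $U_i$ are independent uniform variables, independent of the data (Devroye et al., 1996). Let $\mathcal J_M(\ell)$ contain the first $M$ units of the opposite group in this ranking, and let $K_i=\#\{\ell:i\in\mathcal J_M(\ell)\}$. Put
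$$a^0_{\ell i}=1\{i\in\mathcal J_M(\ell)\}/M,\qquad w_i^0=\sum_\ell a^0_{\ell i}=K_i/M.$$
The simple matching estimators are
$$\hat\tau_0=\frac1N\sum_i(2D_i-1)(1+w_i^0)Y_i,\qquad \hat\tau_0^t=\frac1{N_1}\sum_i\{D_i-(1-D_i)w_i^0\}Y_i.\tag{2.1}$$

## 3. Rematching estimators

In the procedure of Hui and Chan (2026), every unit $i$ with $K_i=0$ is rematched to its nearest unit in the opposite group. Let $R_\ell$ be the number of units rematched to $\ell$, and let $\mathcal J(\ell)$ consist of these units together with $\mathcal J_M(\ell)$. Put
$$a_{\ell i}=\frac{1\{i\in\mathcal J(\ell)\}}{M+R_\ell},\qquad w_i=\sum_\ell a_{\ell i}.$$
The rematching estimators $\hat\tau$ and $\hat\tau^t$ are obtained from (2.1) by replacing $w_i^0$ with $w_i$. If a group has fewer than $M$ units, we set all coefficients to zero and read $N_1$ as $\max(N_1,1)$.

**Proposition 1.** *Suppose both groups have at least $M$ units. Let $i$ range over one group and $\ell$ over the other. Then*
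$$\sum_iw_i=\sum_iw_i^0,\qquad \sum_i\{(w_i^0)^2-w_i^2\}\ge\sum_\ell\frac{R_\ell}{M(M+R_\ell)}.$$

Thus, if $\sigma_0^2$ and $\sigma_1^2$ are constant, rematching never increases the conditional variance. This can fail under heteroscedasticity, because a rematched unit may be very noisy. The next section shows that the failure disappears in large samples.

## 4. Asymptotic properties

Throughout, $k$ and $M$ are fixed and $N\to\infty$. Assumptions S1–S3 are listed in the supplement.

### 4.1 Variance improvement

Assumption S1 requires only random sampling, $\eta\le e(X)\le1-\eta$ for some $\eta>0$, and $EY^2<\infty$.

**Theorem 1 (Strict efficiency gain).** *Under Assumption S1, the variances of all four estimators are $O(1/N)$. There is a constant $c>0$, depending only on $k$, $M$ and $\eta$, such that*
$$\liminf_{N\to\infty}N\{\mathrm{var}(\hat\tau_0)-\mathrm{var}(\hat\tau)\}\ge c\,E\{\sigma_0^2(X)+\sigma_1^2(X)\},$$
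$$\liminf_{N\to\infty}N\{\mathrm{var}(\hat\tau^t_0)-\mathrm{var}(\hat\tau^t)\}\ge c\,E\sigma_0^2(X).$$

These are the unconditional variances of the estimators themselves, without bias correction. The gain is strict unless the relevant outcomes are noiseless.

**Remark 1.** The proof of Theorem 2 of Hui and Chan (2026) treats the probability that a unit is unmatched as $o(1)$. We show that this probability is bounded away from zero, and it is the source of the strict gain. Our proofs do not use their asymptotic results.

### 4.2 Exact variance and asymptotic normality

Let $\Pi_0$ and $\Pi_1$ be independent Poisson processes on $\mathbb R^k$ with intensities $1$ and $\rho$, regarded as controls and treated units. Add a control at the origin, apply the procedure of Section 3, and let $W$ be the weight of the added control. We show below that $EW=\rho$. Define
$$\psi(\rho)=\psi_{k,M}(\rho)=E(W^2)/\rho^2.$$
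The catchment area of the origin is
$$A_M=\{y:\text{fewer than $M$ points of $\Pi_0$ lie in the open ball }B(y,\|y\|)\}.$$
Writing $|\cdot|$ for volume, the analogue of $\psi$ for simple matching is
$$\psi^0(\rho)=\frac1{M\rho}+\frac{E|A_M|^2}{M^2}.$$
For a function $g$ on $(0,\infty)$, put
$$V(g)=V_*+E\Big[\frac{e^2\sigma_0^2}{1-e}\{g(\rho(X))-1\}+\frac{(1-e)^2\sigma_1^2}{e}\{g(1/\rho(X))-1\}\Big],$$
$$V^t(g)=V_*^t+\frac1{p^2}E\Big[\frac{e^2\sigma_0^2}{1-e}\{g(\rho(X))-1\}\Big].$$

**Theorem 2 (Exact variance).** *Suppose Assumption S1 holds and $X$ has a Lebesgue density (Assumption S2). Then*
$$N\,\mathrm{var}(\hat\tau)\to V(\psi),\qquad N\,\mathrm{var}(\hat\tau^t)\to V^t(\psi).$$
*Moreover, $N^{1/2}(\hat\tau-E\hat\tau)$ and $N^{1/2}(\hat\tau^t-E\hat\tau^t)$ converge in distribution to centred normal laws with these variances. The same statements hold for simple matching with $\psi^0$ in place of $\psi$.*

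The expression $V(\psi^0)$ is the variance found by Chen and Han (2024) under stronger conditions.

### 4.3 Distance from the efficiency bound

**Theorem 3 (Dimension-free bounds).** *For all $k\ge1$, $M\ge1$ and $\rho>0$, the following hold.*

1. *The gain satisfies*
$$\psi^0(\rho)-\psi(\rho)\ge\frac{\exp(-2M\rho)}{M\rho\{3/2+(M+1)\rho\}}.$$
2. *We have $1\le\psi(\rho)<4$. Hence $V(\psi)\le4V_*$ and $V^t(\psi)\le4V_*^t$.*
3. *As $\rho\to0$, $\psi(\rho)\to\beta_k=E(|A_1|^{-1})$, which does not depend on $M$. Here $1\le\beta_k\le\beta_1=2$, and $\beta_k\to1$ as $k\to\infty$.*

Since $\psi^0(\rho)>1/(M\rho)$, part 2 has no counterpart for simple matching of the treated. To see the difference, take $e(x)$, $\tau(x)$ and $\sigma_d^2(x)>0$ constant. Then
$$\frac{V^t(\psi)}{V_*^t}\le1+\frac{3\rho\sigma_0^2}{\sigma_1^2},\qquad \lim_{\rho\to0}\frac{V^t(\psi^0)}{V_*^t}=1+\frac{\sigma_0^2}{M\sigma_1^2}.$$
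As the reservoir of controls grows, rematching approaches full efficiency even with $M=1$. The loss of simple matching persists and can be arbitrarily large.

### 4.4 A scalar covariate

Let $\Gamma_0=0$, let $\Gamma_j$ be the partial sums of independent standard exponential variables, and let $G\sim\mathrm{Gamma}(M,1)$ be independent of them. Define
$$q_j(t)=E\exp\Big[-\frac\rho2\{t+2\Gamma_j+\max(t+2\Gamma_j,G)\}\Big],\qquad F(z,t)=1-(1-z)\sum_{j\ge1}q_j(t)z^{j-1},$$
$$\phi(t)=\int_0^1z^{M-1}F(z,t)\,dz,\qquad\Phi(t)=\int_0^t\phi(s)\,ds.$$

**Theorem 4 (Explicit variance).** *For $k=1$ and every $M$,*
$$\psi_{1,M}(\rho)=\frac1\rho\int_0^1z^{M-1}E\{F(z,G)^2\}\,dz+\frac14E(\Sigma^2),\tag{4.1}$$
*where*
$$\Sigma=\sum_{i=1}^M\{\Phi(\Gamma_{i+M-1}-\Gamma_{i-1})+\Phi(\Gamma_{i+M}-\Gamma_i)-2\Phi(\Gamma_{i+M-1}-\Gamma_i)\}.$$
*For $M=1$, this reduces to*
$$\psi_{1,1}(\rho)=\sum_{i,j=0}^2\frac{\gamma_i\gamma_j}{1+\lambda_i+\lambda_j}\Big\{\frac{I_{ij}}\rho+\frac{(3+2\lambda_i+2\lambda_j)I_{0i}I_{0j}}{2(1+\lambda_i)(1+\lambda_j)}\Big\}.\tag{4.2}$$
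*Here $(\lambda_0,\lambda_1,\lambda_2)=(0,\rho,1+\rho)$, $(\gamma_0,\gamma_1,\gamma_2)=(1,-1,\rho/(2+\rho))$, and $I$ is symmetric with*
$$I_{00}=1,\qquad I_{12}=(1+\rho)I_{02}-\rho I_{01},$$
$$I_{0i}=1-2\lambda_i\log\Big(1+\frac1{2\lambda_i}\Big),\qquad I_{ii}=2I_{0i}-\frac1{1+2\lambda_i}\qquad(i=1,2).$$

**Remark 2.** For a constant propensity score, Theorem 3 of Hui and Chan (2026) gives a different expression. Its derivation takes $K_i\in\{0,1\}$ for controls. Under matching with replacement, $K_i\ge2$ has positive limiting probability, so that expression does not apply.

### 4.5 Bias

For a function $h$, let
$$L_d(h)=\sum_{\ell:D_\ell=d}\sum_ia_{\ell i}\{h(X_\ell)-h(X_i)\}.$$
Following Abadie and Imbens (2011), the bias-corrected estimators are
$$\hat\tau_{\rm bc}=\hat\tau-\{L_1(\hat\mu_0)-L_0(\hat\mu_1)\}/N,\qquad\hat\tau^t_{\rm bc}=\hat\tau^t-L_1(\hat\mu_0)/N_1.$$

**Corollary 1.** *Suppose Assumptions S1–S3 hold.*

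1. *If $k\le2$, then $NE(\hat\tau-\tau)^2\to V(\psi)$ and $N^{1/2}(\hat\tau-\tau)\to\mathrm N(0,V(\psi))$ in distribution.*
2. *For any $k$, if the Lipschitz constants of $\hat\mu_d-\mu_d$ on the support of $X$ are $o_p(N^{1/k-1/2})$, then $N^{1/2}(\hat\tau_{\rm bc}-\tau)\to\mathrm N(0,V(\psi))$ in distribution.*

*The corresponding statements hold for $\tau^t$, and for simple matching with $\psi^0$.*

For $k\le2$, rematching therefore also lowers the asymptotic mean squared error. Viel et al. (2025) give sharper bias rates for simple matching under additional smoothness.

## 5. Numerical illustration

Take $k=M=1$, a constant propensity score, a constant effect, and $\sigma_0^2=\sigma_1^2=1$. The table reports the limit of $Np\,\mathrm{var}(\cdot)$ for the effect on the treated, evaluated from (4.2).

| Controls per treated unit, $1/\rho$ | 20 | 10 | 4 | 2 | 1 |
|---|---|---|---|---|---|
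| $\psi_{1,1}(\rho)$ | 2.297 | 2.397 | 2.450 | 2.354 | 2.145 |
| Simple matching, $2+3\rho/2$ | 2.075 | 2.150 | 2.375 | 2.750 | 3.500 |
| Rematching, $1+\rho\psi_{1,1}(\rho)$ | 1.115 | 1.240 | 1.613 | 2.177 | 3.145 |
| Efficiency bound, $1+\rho$ | 1.050 | 1.100 | 1.250 | 1.500 | 2.000 |

Rematching removes about 94% of the excess variance with twenty controls per treated unit, and about 24% with equal groups. The first row shows that the bound $\psi<4$ cannot be lowered to $2.4$.

## 6. Conclusion

Rematching strictly improves the asymptotic variance of simple matching in every dimension. Under a covariate density, its variance is determined by one function $\psi_{k,M}$ and stays within a universal factor of the efficiency bound. We have not determined the best such factor, and our results assume two-sided overlap. For $k\ge3$, the bias may exceed $N^{-1/2}$ in order, so inference on the estimands uses the bias correction.

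# Supplementary Material

## S1. Assumptions

**Assumption S1.** The $(Y_i,D_i,X_i)$ are independent and identically distributed, $EY^2<\infty$, and $\eta\le e(X)\le1-\eta$ almost surely for some $\eta>0$.

**Assumption S2.** $X$ has a Lebesgue density $f$.

**Assumption S3.** The support of $X$ is compact and convex, $f$ is bounded away from zero on it, and $\mu_0,\mu_1$ are Lipschitz on it.

Assumption S1 implies $E\{\mu_d^2(X)+\sigma_d^2(X)\}<\infty$ for $d=0,1$.

## S2. Proof

The letters $C$ and $c$ denote positive constants that do not depend on $N$. We use three standard facts; for the last two, see Last and Penrose (2018).

- *Efron–Stein inequality.* If $H$ is a function of independent observations and $H_j$ does not depend on the $j$th, then $\mathrm{var}(H)\le\sum_jE(H-H_j)^2$.
- *Mecke formula.* For a Poisson process of intensity $\rho$, the expected sum of a nonnegative functional over ordered $n$-tuples of distinct points equals $\rho^n$ times the integral of its expectation with those $n$ points added.
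- *Harris inequality.* An increasing event and a decreasing event of a Poisson process have nonpositive covariance.

### S2.1 Proof of Proposition 1

Each row of $(a_{\ell i})$ and of $(a^0_{\ell i})$ sums to one, which gives the first claim. If $K_i>0$, then $a_{\ell i}\le a^0_{\ell i}$ for all $\ell$. If $K_i=0$, then $a_{\ell i}>0$ for only one $\ell$. In either case,
$$a_{\ell i}a_{\ell'i}\le a^0_{\ell i}a^0_{\ell'i}\qquad(\ell\ne\ell').\tag{S.1}$$
Hence $(w_i^0)^2-w_i^2\ge\sum_\ell\{(a^0_{\ell i})^2-a_{\ell i}^2\}$. The second claim follows from
$$\sum_i\{(a^0_{\ell i})^2-a_{\ell i}^2\}=\frac1M-\frac1{M+R_\ell}=\frac1M\sum_i1\{K_i=0\}a_{\ell i}.\qquad\square\tag{S.2}$$

### S2.2 Two preliminary lemmas

Cover $\mathbb R^k$ by finitely many cones with apex $0$, nonempty interior and angular diameter less than $\pi/3$. For $y,y'$ in the same cone,
$$0<\|y'\|\le\|y\|\quad\Longrightarrow\quad\|y-y'\|<\|y\|.\tag{S.3}$$
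It follows that at most $Cm$ units rank a given unit $i$ among their first $m$. Indeed, there are at most $m$ of them in each cone translated to $X_i$. Among units located at $X_i$, there are at most $m$ on each side of $U_i$.

Let $\mathcal F$ be generated by all the $X_i$ and $U_i$. Given $\mathcal F$, the $D_i$ are independent with success probabilities in $[\eta,1-\eta]$. Write $\ell\to i$ if $i$ is among the first $M+1$ opposite units in the ranking of $\ell$. Call two units *linked* if either arrow holds, and let $\mathcal C_j$ be the set of units within four links of $j$, including $j$. Then $w_j,w_j^0\le|\mathcal C_j|$, where $|\cdot|$ denotes cardinality for finite sets.

**Lemma S1.** *Under Assumption S1, the following hold for every $q\ge0$.*

1. $E(|\mathcal C_1|^q\mid\mathcal F,D_1,Y_1)\le C$, *with $C$ depending only on $q,k,M,\eta$.*
2. *If $r\in\{1,2\}$ and $E|h(X)|^r<\infty$, then*
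$$E\Big\{|\mathcal C_1|^q\sum_{i\in\mathcal C_1}|h(X_i)-h(X_1)|^r\Big\}\to0.$$
3. *Deleting unit $j$ changes $a_{\ell i}$ or $a^0_{\ell i}$ only if $\ell,i\in\mathcal C_j$.*

*Proof.* The $m$-graph joins two units if either ranks the other among its first $m$, regardless of treatment. Let $\mathcal N_m(j)$ be the set of units within four steps of $j$ in this graph. This set is $\mathcal F$-measurable and has at most $Cm^4$ elements. Also, $i\in\mathcal N_m(j)$ if and only if $j\in\mathcal N_m(i)$.

If $\ell$ ranks $i$ in position $s$, then $\ell\to i$ requires that at most $M$ of the preceding $s-1$ units belong to the group of $i$. Given $\mathcal F$, this has probability at most
$$\mathrm{pr}\{\mathrm{Bin}(s-1,\eta)\le M\}\le C\exp(-cs).$$
Each unit belongs to at most $Cs$ ordered pairs with position $s$. Its conditional probability of having a link outside the $m$-graph is therefore at most $C\exp(-cm)$. A union bound over $\mathcal N_m(j)$ gives, with new constants,
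$$\mathrm{pr}\{\mathcal C_j\not\subset\mathcal N_m(j)\mid\mathcal F\}\le C\exp(-cm).\tag{S.4}$$
Conditioning on $D_j$ costs at most a factor $1/\eta$, and further conditioning on $Y_j$ changes nothing. This proves part 1.

For part 2, split according to the least $m$ with $\mathcal C_1\subset\mathcal N_m(1)$. By (S.4), the expectation is at most
$$C\sum_mm^{4q}\exp(-cm)\,\omega_{N,m}(h),\qquad\omega_{N,m}(h)=E\sum_{i\in\mathcal N_m(1)}|h(X_i)-h(X_1)|^r.$$
Symmetry and exchangeability give $\omega_{N,m}(h)\le Cm^4E|h(X)|^r$. By dominated convergence, it suffices to prove $\omega_{N,m}(h)\to0$ for fixed $m$. By the same bound and approximation in $L^r$, we may take $h$ bounded and Lipschitz.

Let $r_m(v)$ be the distance from unit $v$ to the $m$th unit in its ranking. For $i\in\mathcal N_m(1)$, following a path from $1$ to $i$ gives
$$|h(X_i)-h(X_1)|^r\le C\sum_{v\in\mathcal N_m(1)}\min\{1,r_m(v)\}.$$
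Hence $\omega_{N,m}(h)\le Cm^8E\min\{1,r_m(1)\}$. This tends to zero because $X_1$ almost surely lies in the support of its law.

For part 3, first suppose both groups have more than $M$ units. All matches and rematches, before and after the deletion, run along links of the full sample. The sets $\mathcal J_M(\ell)$ and $\mathcal J_1(\ell)$ can change only within one link of $j$. Whether and where a unit is rematched can then change only within two links. Thus $\mathcal J(\ell)$ changes only within three links, and its old and new members lie within four. If a group has between $1$ and $M$ units and the other is nonempty, $\mathcal C_j$ is the whole sample. If a group is empty, all coefficients vanish. $\square$

Put $\epsilon_i=Y_i-\mu_{D_i}(X_i)$ and $s_i=\sigma^2_{D_i}(X_i)$. For $\xi=s_1$ or $\xi=\epsilon_1^2$, Lemma S1(1) gives
$$E\big[(1+w_1)^2\xi\,1\{(1+w_1)^2\xi>t^2\}\big]\le CE\{\xi1(\xi>t)\}+CE(\xi)/t.\tag{S.5}$$
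So these weighted variables are uniformly integrable in $N$. Define the mean-zero sums
$$T=\sum_i\{\tau(X_i)-\tau+(2D_i-1)(1+w_i)\epsilon_i\},$$
$$T^t=\sum_i\big[D_i\{\tau(X_i)-\tau^t\}+\{D_i-(1-D_i)w_i\}\epsilon_i\big].$$

**Lemma S2.** *Under Assumption S1, with remainders tending to zero in $L^2$,*
$$N^{1/2}(\hat\tau-\tau)=N^{-1/2}\{T+EL_1(\mu_0)-EL_0(\mu_1)\}+o(1),$$
$$N^{1/2}(\hat\tau^t-\tau^t)=p^{-1}N^{-1/2}\{T^t+EL_1(\mu_0)\}+o(1).$$
*The same holds for simple matching with its own coefficients.*

*Proof.* Let $\Omega=\{\min(N_0,N_1)\ge\eta N/2\}$, so that $\mathrm{pr}(\Omega^c\mid\mathcal F)\le2\exp(-cN)$. Given $\mathcal F$ and all treatments, every term above has second moment at most a power of $N$ times $C\sum_i(1+\mu_0^2+\mu_1^2+\sigma_0^2+\sigma_1^2)(X_i)$. The contribution of $\Omega^c$ is therefore negligible. On $\Omega$, for large $N$,
$$N(\hat\tau-\tau)=T+L_1(\mu_0)-L_0(\mu_1),\qquad N_1(\hat\tau^t-\tau^t)=T^t+L_1(\mu_0).\tag{S.6}$$

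Let $Eh^2(X)<\infty$. By Lemma S1(3), and because row sums are at most one, deleting unit $j$ changes $L_d(h)$ by at most
$$4|\mathcal C_j|\max_{i\in\mathcal C_j}|h(X_i)-h(X_j)|.$$
The Efron–Stein inequality and Lemma S1(2) give $\mathrm{var}\{L_d(h)\}=o(N)$. Lemma S1(2) also gives $EL_d(h)=o(N)$. The first expansion follows.

For the second, put $L=L_1(\mu_0)$ and $\zeta=N/\max(N_1,\eta N/2)$. Then $\zeta$ is bounded and $E(\zeta-1/p)^2=O(1/N)$. On $\Omega$, the remainder is
$$N^{-1/2}\{(\zeta-1/p)T^t+\zeta(L-EL)+(\zeta-1/p)EL\}.$$
The last two terms vanish in $L^2$ by the preceding bounds. Given $\mathcal F$ and all treatments, the second moment of $N^{-1/2}T^t$ is the square of a normalized centred i.i.d. sum plus an average of variables controlled by (S.5). It is thus uniformly integrable. Since $\zeta-1/p$ is bounded and tends to zero in probability, the first term also vanishes. $\square$

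### S2.3 Proof of Theorem 1

Lemma S2 gives
$$N\,\mathrm{var}(\hat\tau)=\mathrm{var}\{\tau(X)\}+E\{(1+w_1)^2s_1\}+o(1),\tag{S.7}$$
$$Np^2\,\mathrm{var}(\hat\tau^t)=E[D\{\tau(X)-\tau^t\}^2]+E[\{D_1+(1-D_1)w_1^2\}s_1]+o(1),\tag{S.8}$$
and likewise for simple matching. The right-hand sides are bounded by Lemma S1(1).

Fix $d$ and put $h=\sigma_d^2$. Let $i$ range over group $d$ and $\ell$ over the other group. Suppose the coefficients $b_{\ell i}$ are bounded, supported on links, and satisfy $\sum_ib_{\ell i}=0$. Then Lemma S1(2) gives
$$E\sum_{\ell,i}b_{\ell i}h(X_i)=E\sum_{\ell,i}b_{\ell i}\{h(X_i)-h(X_\ell)\}=o(N).$$
Taking $b_{\ell i}=a^0_{\ell i}-a_{\ell i}$ shows that $E\sum_i(w_i^0-w_i)h(X_i)=o(N)$. By (S.2), we may also take
$$b_{\ell i}=(a^0_{\ell i})^2-a_{\ell i}^2-M^{-1}1\{K_i=0\}a_{\ell i}.$$
Together with (S.1), this yields
$$E\sum_i\{(w_i^0)^2-w_i^2\}h(X_i)\ge\frac1ME\sum_i1\{K_i=0\}w_ih(X_i)+o(N).\tag{S.9}$$

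It remains to bound the right-hand side from below. Condition on $\mathcal F$ and $D_1=d$. With probability at least $\eta^{Cm}$, every unit that ranks unit $1$ among its first $m$ lies in group $d$. Given this event, the remaining treatments are still independent. A unit ranking unit $1$ in position $s>m$ then uses it with probability at most $\mathrm{pr}\{\mathrm{Bin}(s-1,\eta)<M\}$, and there are at most $Cs$ such units.

Choose $m=m(k,M,\eta)$ so that the sum of these bounds over $s>m$ is at most $1/2$. For large $N$, the event $\Omega\cap\{K_1=0\}$ then has conditional probability at least $c_1=\eta^{Cm}/4$. On this event, $w_1\ge1/|\mathcal C_1|$. The Cauchy–Schwarz inequality and Lemma S1(1) give
$$E(1\{K_1=0\}w_1\mid\mathcal F,D_1=d)\ge c_1^2/C.$$
Thus (S.9) is at least $cNE\sigma_d^2(X)+o(N)$, with $c=c(k,M,\eta)>0$. Substitution in (S.7) and (S.8) completes the proof. $\square$

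### S2.4 Proof of Theorem 2

*Step 1: The local limit.* Call a point $r$-shielded if each cone translated to it contains at least $M$ other points of each group within distance $r$. By (S.3), all its first-stage matches, and all units using it as a first-stage match, then lie within distance $r$.

Let $\mathcal E_r$ be the event that every point within distance $3r$ of the origin is $r$-shielded. This event depends only on the configuration within distance $4r$. On $\mathcal E_r$, that configuration determines successively:

- $\mathcal J_M(\cdot)$ and $\mathcal J_1(\cdot)$ within distance $3r$;
- the counts $K_i$ within distance $2r$;
- the sets $\mathcal J(\cdot)$ within distance $r$;
- the weight of the origin.

In the Poisson model, the Mecke formula gives
$$\mathrm{pr}(\mathcal E_r^c)\le C(1+r^k)\,\mathrm{pr}\{\mathrm{Poisson}(cr^k)<M\}\to0\qquad(r\to\infty).$$
In particular, $W$ is well defined.

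Let $x$ be a Lebesgue point of both $ef$ and $(1-e)f$, with $f(x)>0$. Condition on $X_1=x$ and $D_1=0$, and apply the map
$$y\mapsto[N\{1-e(x)\}f(x)]^{1/k}(y-x).$$
On each fixed ball, the control and treated intensities converge in $L^1$ to $1$ and $\rho(x)$. The labelled binomial process on that ball therefore converges in total variation to the Poisson model.

Letting $N\to\infty$ and then $r\to\infty$ shows that $w_1$ and the rescaled set $\mathcal J(1)$ converge in total variation to their Poisson counterparts. Given $D_1=1$, the same holds with ratio $1/\rho(x)$. The argument also covers simple matching.

*Step 2: Moments.* Write $E_0$ and $E_1$ for expectation with a control and a treated point, respectively, added at the origin. Let $g(\ell,i)\ge0$ be a translation-invariant function of a treated point, a control and the configuration. The Mecke formula and stationarity give the mass transport identity
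$$E_0\sum_\ell g(\ell,0)=\rho E_1\sum_ig(0,i).\tag{S.10}$$
Taking $g=a_{\ell i}$ gives $EW=\rho$. Hence
$$E(1+W)^2=(1+\rho)^2+\rho^2\{\psi(\rho)-1\}.$$

For simple matching, the count $K_0$ at the origin is $\mathrm{Poisson}(\rho|A_M|)$ given $\Pi_0$. Also $EK_0=M\rho$ by (S.10). So $E(K_0/M)^2=\rho^2\psi^0(\rho)$.

By Lemma S1(1), the first two conditional moments of $w_1$ converge in Step 1 and are uniformly bounded. Dominated convergence in (S.7) and (S.8) gives the stated variances.

*Step 3: Normality.* Truncate the summands of $N^{-1}\sum_i(1+w_i)^2s_i$ at a fixed level. Deleting unit $j$ changes at most $|\mathcal C_j|$ of them, so the truncated average has variance $O(1/N)$ by the Efron–Stein inequality. By (S.5), the original average converges in probability to the limit of its mean.

Given $\mathcal F$ and all treatments, the $\epsilon_i$ are independent, and (S.5) yields the conditional Lindeberg condition in probability. The conditional characteristic function of the residual part of $N^{-1/2}T$ thus converges in probability to that of a fixed centred normal law. The other part is a normalized i.i.d. sum that is measurable with respect to the conditioning. The two parts therefore have independent normal limits. The same argument applies to $T^t$ and to simple matching, and Lemma S2 completes the proof. $\square$

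### S2.5 Proof of Theorem 3

Let $B_t$ be the ball of volume $t$ centred at the origin.

**Lemma S3.** *Let $G,G'$ be independent $\mathrm{Gamma}(M,1)$ variables. For $t\ge0$ and nonnegative convex $\varphi$,*
$$E\varphi(|A_M\setminus B_t|)\le E\varphi\Big\{\frac{(G-t)_++(G'-t)_+}2\Big\},$$
*with equality when $k=1$. In particular, $E|A_M|^2\le M^2+M/2$.*

*Proof.* For a unit vector $u$, the balls $B(su,s)$ increase with $s$ and fill the half-space $\{y:y\cdot u>0\}$. So $A_M$ meets the ray through $u$ in a segment of some length $s(u)$. The volume $G(u)$ of a ball of radius $s(u)$ is $\mathrm{Gamma}(M,1)$. The variables $G(u)$ and $G(-u)$ depend on disjoint half-spaces and are independent. In polar coordinates, with $\nu$ the uniform probability on the sphere,
$$|A_M\setminus B_t|=\int\frac{\{G(u)-t\}_++\{G(-u)-t\}_+}2\,\nu(du).$$
Jensen's inequality gives the result. For $k=1$, the integrand is constant. $\square$

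Under $E_1$, write $R$ for the number of controls rematched to the origin. Let $Z$ be the Voronoi cell of the origin among treated points, and let $n$ be the number of controls in $Z$. The cell is distributed as $\rho^{-1/k}A_1$ and is independent of $\Pi_0$. Taking $g=a_{\ell i}^2$ in (S.10) gives
$$\psi(\rho)=\frac1\rho E_1\frac1{M+R}+Q,\qquad Q=\frac1{\rho^2}E_0\sum_{\ell\ne\ell'}a_{\ell0}a_{\ell'0}.\tag{S.11}$$
By (S.1) and Lemma S3,
$$Q\le\frac{E|A_M|^2}{M^2}\le1+\frac1{2M}.\tag{S.12}$$

*Part 1.* By (S.10), Jensen's inequality and $E|A_M|=M$,
$$\rho E_1R=\mathrm{pr}(K_0=0)=E\exp(-\rho|A_M|)\ge\exp(-M\rho).$$
Since $R\le n$, Lemma S3 gives
$$E_1\{R(M+R)\}\le\frac{M+1}\rho+\frac3{2\rho^2}.$$
From (S.11), (S.12) and the Cauchy–Schwarz inequality,
$$\psi^0-\psi\ge\frac1{M\rho}E_1\frac R{M+R}\ge\frac{(E_1R)^2}{M\rho\,E_1\{R(M+R)\}}.$$
Substituting the two bounds proves part 1.

*Part 2.* The lower bound follows from $EW=\rho$. For the upper bound, let $R'$ count the controls in $Z$ that are outside $\mathcal J_M(0)$. Then $S=R'-R$ counts those among them that are first-stage matches of other treated points, and
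$$0\le\frac1{M+R}-\frac1{M+R'}=\frac S{(M+R)(M+R')}\le\frac S{M(M+1)}.\tag{S.13}$$

We first bound $E_1S$. By (S.10), $\rho E_1S$ is the probability that a control at the origin is used by some treated point but not by its nearest one. This requires treated points $y\notin A_M$ and $y'\in A_M$ with $\|y\|<\|y'\|$. The first condition is increasing in $\Pi_0$ and the second is decreasing. Also, $\mathrm{pr}(y\in A_M)=\mathrm{pr}(G>t)$ when $y\in\partial B_t$. The Mecke formula and the Harris inequality give
$$\rho E_1S\le\rho^2\iint_{0<t<t'}\mathrm{pr}(G\le t)\,\mathrm{pr}(G'>t')\,dt\,dt'=\frac{\rho^2}2E(G'-G)_+^2=\frac{\rho^2M}2.\tag{S.14}$$

Next, $M+R'$ is the size of the union of $\mathcal J_M(0)$ and the controls in $Z$, so it is nondecreasing in $M$. To bound $E_1(M+R')^{-1}$, we may thus take $M=1$. Let $B_t$ be the ball whose boundary passes through the nearest control, so that $t$ is standard exponential. Given $t$ and $Z$, the count $R'$ is $\mathrm{Poisson}(|Z\setminus B_t|)$. Hence
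$$E_1\Big(\frac1{1+R'}\,\Big|\,t,Z\Big)=\int_0^1\exp(-v|Z\setminus B_t|)\,dv.$$
This is convex in $|Z\setminus B_t|$. For a standard exponential $G$ and fixed $t$,
$$E\exp\Big\{-\frac v2\Big(\frac G\rho-t\Big)_+\Big\}=1-\exp(-\rho t)\frac v{v+2\rho}.$$
Applying Lemma S3 to the rescaled cell and integrating, we obtain
$$\frac1\rho E_1\frac1{1+R'}\le\frac1\rho\int_0^1E\Big\{1-\exp(-\rho t)\frac v{v+2\rho}\Big\}^2dv=\frac{4(1+\rho)}{(1+2\rho)^2}-\frac{2I_{01}}{(1+\rho)(1+2\rho)},$$
where $I_{01}=1-2\rho\log\{1+1/(2\rho)\}$.

The tangent bound $\log z\le\log11-1+z/11$ and the inequality $\log11-10/11<3/2$ give $I_{01}\ge10/11-3\rho$. The preceding display is therefore at most
$$\frac{24/11+114\rho/11+16\rho^2}{1+5\rho+8\rho^2+4\rho^3}\le\frac{24}{11}.$$
Combining this with (S.11)–(S.14),
$$\psi(\rho)\le\frac{24}{11}+\frac1{2(M+1)}+1+\frac1{2M}\le\frac{24}{11}+\frac74<4.$$
The variance bounds follow because the expectations multiplying $\psi-1$ in $V(\psi)$ and $V^t(\psi)$ total at most $V_*$ and $V_*^t$, respectively.

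*Part 3.* Let $R_y$ be the rematch count of $y$ after adding a control at the origin and treated points at $y$ and $y'$. Put
$$\Theta(\rho)=\iint_{\|y\|<\|y'\|}E\frac{1\{y'\in A_M\}}{M+R_y}\,dy\,dy'.$$
The Mecke formula gives $Q\le2\Theta(\rho)$. The transport argument for (S.14) gives $\rho^{-1}E_1\{S/(M+R)\}\le\Theta(\rho)$.

Fix $y$, $y'$ and $\Pi_0$. Infinitely many controls are nearer to $y$ than to $y'$ and are first-stage matches of neither. Any fixed finite set of them is rematched to $y$ if $\Pi_1$ avoids their catchment areas and the balls centred at them that pass through $y$. This region almost surely has finite volume. Hence $R_y\to\infty$ in probability as $\rho\to0$. The integrand of $\Theta$ is dominated by $\mathrm{pr}(y'\in A_M)$, whose integral over the region is $EG^2/2$. Therefore $\Theta(\rho)\to0$.

By (S.11) and (S.13), it remains to find the limit of $\rho^{-1}E_1(M+R')^{-1}$. We have $\max(1,n)\le M+R'\le M+n$ and
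$$\frac1{\max(1,n)}\le\min\Big\{\frac2{n+1},\ \frac1{n+1}+\frac3{(n+1)(n+2)}\Big\}.$$
Since $n$ is $\mathrm{Poisson}(|Z|)$ given $Z$,
$$\frac1{M+|Z|}\le E_1\Big(\frac1{M+R'}\,\Big|\,Z\Big)\le\min\Big(\frac2{|Z|},\ \frac1{|Z|}+\frac3{|Z|^2}\Big).$$
Now $\rho|Z|$ is distributed as $|A_1|$. Lemma S3 gives $\beta_k\le\beta_1=2$, so dominated convergence yields the limit $\beta_k$. Jensen's inequality gives $\beta_k\ge1$.

Finally, Lemma S3 bounds $E|A_1|^{-3/2}$ uniformly in $k$. Alishahi and Sharifitabar (2008) proved that the variance of the typical unit-intensity Poisson–Voronoi cell volume $|A_1|$ tends to zero as $k\to\infty$. Uniform integrability gives $\beta_k\to1$. $\square$

### S2.6 Proof of Theorem 4

We evaluate the two terms of (S.11).

*The first term.* For a treated point $y$, let $t(y)$ be twice the distance to its $M$th nearest control. Call $[y-t(y)/2,\,y+t(y)/2]$ its window. Write $R_y=R_y^-+R_y^+$ for the rematches on its two sides. Number the controls in increasing order, with $c_1$ the first one to the right of the window.

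For $j\ge1$, the catchment area of $c_j$ is the interval with endpoints $(c_{j-M}+c_j)/2$ and $(c_j+c_{j+M})/2$. It contains $c_j$ and lies to the right of $y$. So $c_j$ is rematched to $y$ exactly when there is no treated point in
$$\big(y,\ \max\{2c_j-y,\ (c_j+c_{j+M})/2\}\big).\tag{S.15}$$
These intervals increase with $j$, so this event is $\{R_y^+\ge j\}$.

Given the controls in the window and $t(y)=t$, the controls outside it remain Poisson. Hence $2(c_j-y)$ is distributed as $t+2\Gamma_j$, and $c_{j+M}-c_j$ is an independent copy of $G$. The void probability of (S.15) is thus $q_j(t)$, and $R_y^+$ has conditional generating function $F(\cdot,t)$.

The count $R_y^-$ has the same conditional law and depends on the opposite side of both processes, so it is conditionally independent of $R_y^+$. Finally, $t(0)\sim\mathrm{Gamma}(M,1)$ and $(M+R)^{-1}=\int_0^1z^{M+R-1}dz$. This gives the first term of (4.1).

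*The second term.* Add a control at the origin and treated points $y<y'$ in $A_M$. The first control to the right of the window of $y$ is positive, so its catchment area ends to the right of $A_M$. Thus $y'$ lies in (S.15) for $j=1$, and $R_y^+=0$. Symmetrically, $R_{y'}^-=0$.

Both windows contain the origin, and their endpoints are nondecreasing in their centres. Reveal the controls by growing first one window and then the other. The unrevealed controls on the left and right are independent Poisson processes. Hence $R_y^-$ and $R_{y'}^+$ are conditionally independent, with generating functions $F(\cdot,t(y))$ and $F(\cdot,t(y'))$. The Mecke formula gives
$$Q=E\Big\{\int_{A_M}\phi(t(y))\,dy\Big\}^2.$$

Renumber the controls so that $c_0=0$. For $j=0,\ldots,M-1$, consider the interval on which $\mathcal J_M(y)=\{c_{j-M+1},\ldots,c_j\}$. These intervals partition $A_M$. On the $j$th, $t(y)$ decreases with slope $-2$ from $c_j-c_{j-M}$ to $c_j-c_{j-M+1}$. It then increases with slope $2$ to $c_{j+1}-c_{j-M+1}$. The spacings are independent standard exponentials, so the integral is distributed as $\Sigma/2$. This proves (4.1).

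*The case $M=1$.* For a standard exponential $G$,
$$E\exp\{-\rho\max(s,G)/2\}=\exp(-\rho s/2)\{1-\gamma_2\exp(-s)\}.$$
Consequently,
$$q_j(t)=\frac{\exp(-\rho t)}{(1+2\rho)^j}-\gamma_2\frac{\exp\{-(1+\rho)t\}}{(3+2\rho)^j},\qquad F(1-v,t)=\sum_{i=0}^2\gamma_i\exp(-\lambda_it)\frac v{v+2\lambda_i}.$$
The stated constants are the integrals
$$I_{ij}=\int_0^1\frac{v^2\,dv}{(v+2\lambda_i)(v+2\lambda_j)}.$$
This gives the first part of (4.2), and also $\phi(t)=\sum_i\gamma_iI_{0i}\exp(-\lambda_it)$. Moreover,
$$\frac14E(\Sigma^2)=\frac12\int_0^\infty\!\!\int_0^\infty\big[\exp\{-\max(t,t')\}+\exp(-t-t')\big]\phi(t)\phi(t')\,dt\,dt'.$$
With $\exp(-\lambda t-\lambda't')$ in place of $\phi(t)\phi(t')$, the double integral equals
$$\frac{3+2\lambda+2\lambda'}{(1+\lambda)(1+\lambda')(1+\lambda+\lambda')}.$$
Summing over the exponential terms proves (4.2). $\square$

### S2.7 Proof of Corollary 1

Let $\delta_j$ be the distance from unit $j$ to its $M$th nearest opposite unit, or the diameter of the support if there is none. By Assumption S3, a ball of radius $r$ centred in the support has probability at least $cr^k$, for $r$ up to the diameter. Hence
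$$\mathrm{pr}(\delta_1>r)\le\mathrm{pr}\{\mathrm{Bin}(N-1,cr^k)<M\},$$
and $E\delta_1^2=O(N^{-2/k})$. Charge each first-stage pair $(\ell,i)$ to $\ell$ and each rematched pair to $i$. This gives
$$E\sum_{\ell,i}a_{\ell i}\|X_\ell-X_i\|^2\le2NE\delta_1^2=O(N^{1-2/k}).\tag{S.16}$$

For part 1, let $h$ be Lipschitz and put $b=N^{1/k}\sum_ia_{1i}\{h(X_1)-h(X_i)\}$. By (S.16) and exchangeability, $b$ is bounded in $L^2$. The function $h$ is differentiable almost everywhere, by Rademacher's theorem. Step 1 of Section S2.4 then shows that, given $(X_1,D_1)$, $b$ converges in law to a linear function of the centroid of $\mathcal J(0)$ in the Poisson model.

This limit is symmetric about zero, by reflection invariance. Uniform integrability gives $EL_d(h)=o(N^{1-1/k})$, which is $o(N^{1/2})$ for $k\le2$. Lemma S2 and Theorem 2 complete part 1.

For part 2, (S.16) and the Cauchy–Schwarz inequality bound $|L_{1-d}(\hat\mu_d-\mu_d)|$ by the Lipschitz constant of $\hat\mu_d-\mu_d$ times $O_p(N^{1-1/k})$. This is $o_p(N^{1/2})$. The conclusion follows from (S.6) and the normal limits of $T$ and $T^t$. Both arguments apply unchanged to simple matching. $\square$
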